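# Pairwise Clustering With a Random Number of Random Neighbors: The Optimal Sampling Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**—Proximity-based segmentation becomes affordable when each site is compared with only a few random neighbors. We ask whether any other choice of comparisons could do better. The dissimilarities are arbitrary numbers in $[0,1]$, the comparisons are chosen without looking at the data, and a partition is judged by its excess cost per site on the complete data. In the limit of many sites $N$, then many clusters $K$, then small $\varepsilon$, we prove that the least *expected* number of comparisons which guarantees an *expected* excess $\varepsilon$ is asymptotic to $NK\ln K/(6\varepsilon^2)$. The optimum is attained by minimizing the shift-invariant cost function of Hofmann, Puzicha, and Buhmann on a uniform random graph whose density is itself drawn at random. A uniform random graph of fixed density needs three times as many comparisons, whatever is done with them. For large $N$ and $K$, we also find the minimax excess on such graphs at every density, and we show that the shift-invariant cost function fails completely in the worst case below average degree $2K\ln K$. The results concern information, not computing time.

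**Index Terms**—Pairwise clustering, sparse proximity data, random graphs, minimax risk, randomized sample size.

## 1 Introduction

Clustering from *proximity data* requires no vector space representation, but a complete proximity matrix is too large to compute for an image. Following Geman et al. [2], Hofmann, Puzicha, and Buhmann [1] therefore compare each site with a small set of mostly random neighbors. They normalize the cost of a cluster by the number of comparisons that fall inside it, which makes the cost *shift invariant*. They also observe that, without this normalization, sampling noise can dominate the segmentation. What the sparse data lose, and whether this way of sparsifying is the best one, was not their subject.

Later theory has mainly assumed a *planted* partition. Recovery from sampled pairs is studied in [3], [4], [5]. For block models on a random graph, thresholds are known up to constant factors for many communities [6], [7], and through a variational formula in the disassortative case [8]. Without a planted model, the query complexity of additive approximation has been determined up to constant factors for correlation clustering [9], [10]. We know of no sharp constant for a clustering objective on arbitrary data, with the choice of comparisons left free.

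The procedure of [1] involves three decisions:

1) which pairs are compared,
2) how many pairs are compared, and
3) which objective function is minimized.

We prove that the first and the third are asymptotically optimal as they stand. The second can be improved by a factor of exactly three, by making it at random. These statements refer to data in $[0,1]$, to comparisons chosen in advance, to expected costs and expected budgets, and to the limits $N\to\infty$, $K\to\infty$, $\varepsilon\to0$, taken in this order. Section 2 defines the setting.

Section 3 contains the main step. One may discard a random fraction of the comparisons, two thirds on average, and keep the same worst-case guarantee to leading order. The reason is that no single data set is hard at all sampling densities. The proof combines a scaling identity with a free energy interpolation in the manner of Chatterjee [11]. Random sample sizes are familiar from online-to-batch conversion [12], and the distribution that we need is the "equal revenue" law of robust pricing [13].

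Section 4 shows that no choice of comparisons does better. The proof adapts the conditional moment method for all-or-nothing transitions [14] to arbitrary graphs, using their density decomposition [15]. Section 5 treats uniform random graphs of fixed density. All proofs are given in the Appendix.

## 2 Sparse Proximity Data and Excess Costs

Let $\mathbf D\in[0,1]^{N\times N}$ be symmetric with zero diagonal. Nothing else is assumed. The $\chi^2$ dissimilarities of [1] have this form after division by the number of channels. Let $\mathcal M$ be the set of the $K^N$ assignments of sites to $K$ clusters, some of which may be empty. For a nonempty set $C$ of sites, put

$$\rho_C=\frac{|C|}{N},\qquad \bar B_C=\frac1{|C|^2}\sum_{i,j\in C}D_{ij}.$$

The *complete cost* per site and the *excess* of $\mathbf M\in\mathcal M$ are

$$\mathcal H(\mathbf M)=\sum_{C}\rho_C\bar B_C,\qquad \Delta(\mathbf M)=\mathcal H(\mathbf M)-\min\mathcal H ,$$

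where the sum runs over the nonempty clusters of $\mathbf M$. For squared Euclidean distances, $\mathcal H$ is proportional to the $K$-means cost.

A *scheme* specifies, for each $N$ and $K$, a random list $E$ of pairs that is independent of $\mathbf D$. It also specifies a possibly randomized rule which computes a partition $\hat{\mathbf M}$ from $E$ and $(D_e)_{e\in E}$. The scheme has *rate* $x$ if $\mathbf E|E|\le xNK\ln K$. Its *risk* is

$$\limsup_{K\to\infty}\ \limsup_{N\to\infty}\ \sup_{\mathbf D}\ \mathbf E\,\Delta(\hat{\mathbf M}).$$

The *uniform random graph* $\mathcal G_x$ consists of a Poisson number of independent, uniformly distributed ordered pairs, with mean number $m_x=xNK\ln K$. Its average degree is $2xK\ln K$. Let $Q_C$ be the number of drawn pairs inside $C$ and $B_C$ their average dissimilarity. The *sparse cost* is

$$\hat{\mathcal H}_x(\mathbf M)=\sum_C\rho_CB_C. \tag{1}$$

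This is $\mathcal H_B^{\rm pro}/N$, the cost function recommended in [1]. We leave out the four lattice neighbors and the priors used there, and we set $B_C=1$ rather than $+\infty$ when $Q_C=0$. Ties between minimizers are broken arbitrarily.

Let $\mathrm{kl}(q\|p)$ be the relative entropy of two Bernoulli distributions, and define

$$L(v)=\min_{p-q=v}\mathrm{kl}(q\|p)\quad(0\le v<1),\qquad u(y)=L^{-1}(1/y).$$

$L$ is the sharp form of Pinsker's bound [16]. It is convex, because $\mathrm{kl}$ is jointly convex, and it increases continuously from $0$ to $\infty$. Since $2v^2\le L(v)\le\mathrm{kl}(\frac12-v\|\frac12)=2v^2+O(v^4)$, we have $u(y)\sim(2y)^{-1/2}$ as $y\to\infty$.

## 3 Random Graphs of Random Density

Fix $0<\lambda<1$ and an integer $J\ge0$. Let $U$ be a uniform variable on $[0,1]$, rounded up to the grid $\{1,\lambda,\dots,\lambda^J\}$. Thus

$$\mathbf P(U=\lambda^j)=(1-\lambda)\lambda^j\quad(j<J),\qquad \mathbf P(U=\lambda^J)=\lambda^J .$$

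> DRAW $U$;
> DRAW the graph $\mathcal G_y$ with $y=U^2x$ and evaluate its dissimilarities;
> RETURN a minimizer $\hat{\mathbf M}$ of $\hat{\mathcal H}_y$.

Algorithm 1. Clustering at a random density.

For $J=0$, this is clustering at the fixed density $x$. In general the rate is $x\,\mathbf EU^2$, where

$$\mathbf EU^2\le\frac1{1+\lambda+\lambda^2}+\lambda^{3J}. \tag{2}$$

The right-hand side can be made arbitrarily close to $1/3$.

THEOREM 1. *There are constants $c$ and $x_0$, depending only on $\lambda$ and $J$, such that for all $x\ge x_0$ and all $K\ge2$, Algorithm 1 satisfies*

$$\limsup_{N\to\infty}\ \sup_{\mathbf D}\ \mathbf E\,\Delta(\hat{\mathbf M})\le\frac1{\sqrt{2x}}+c\,x^{-9/16}.$$

The leading term does not depend on $\lambda$ or $J$. This cannot be seen by averaging worst-case bounds over $U$. That would give $(2x)^{-1/2}\,\mathbf EU^{-1}$, and $\mathbf EU^{-1}$ diverges as the grid is extended toward zero.

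A heuristic example explains the difference. Put $\varepsilon=(2x)^{-1/2}$. Structure of contrast $v$ is missed when the density falls below $1/(2v^2)$, that is, when $U<\varepsilon/v$. This has probability at most $\varepsilon/v$ and costs $v$, so every contrast costs at most $\varepsilon$ on average. The theorem says that no superposition of contrasts, cluster sizes, and noise levels is worse, to leading order.

The proof only needs the expected sparse cost of $\hat{\mathbf M}$ to be within $O(x^{-9/16})$ of the minimum. It therefore also covers a sample from the Gibbs distribution proportional to $\exp(-N\hat{\mathcal H}_y/T)$ at any temperature $T\le x^{-9/16}/\ln K$.

## 4 Limits of Arbitrary Schemes

A scheme may use irregular degrees, landmarks, or dense blocks, and it may ignore some sites. The following bound covers all of these possibilities.

THEOREM 2. *Every scheme with rate $x$ and risk at most $\varepsilon$ satisfies*

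$$x\ge\int_0^\infty\Big(1-\frac{\varepsilon}{u(y)}\Big)_+dy .$$

COROLLARY 1. *The infimum of the rates of all schemes with risk at most $\varepsilon$ is*

$$\frac{1+o(1)}{6\varepsilon^2}\qquad(\varepsilon\to0).$$

*Algorithm 1 attains this rate up to a factor that can be made arbitrarily close to one.*

The hard instances are binary matrices. We do not claim that they arise as $\chi^2$ distances, so the lower bounds apply to methods that are meant to work for general dissimilarities.

## 5 Random Graphs of Fixed Density

The next result shows that the randomization of the density cannot be replaced by a better objective function.

THEOREM 3. *For every $x>0$, the least risk of any rule on $\mathcal G_x$ is exactly $u(x)$.*

At fixed density, risk $\varepsilon$ thus requires rate $1/L(\varepsilon)\sim1/(2\varepsilon^2)$, three times the optimum. By Theorem 1 with $J=0$, the cost function (1) is asymptotically minimax as $x\to\infty$. At low density it is not.

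PROPOSITION 1. *The risk of minimizing $\hat{\mathcal H}_x$ equals $1$ for $x<1$ and is smaller than $1$ for $x>1$.*

Since $\Delta\le1$, this is a complete failure below average degree $2K\ln K$, where the best rule still achieves $u(x)<1$. The cause is the normalization by $Q_C$, which lets a cluster profit from avoiding comparisons. The optimal rule in Theorem 3 removes this incentive. It averages over the *expected* number of comparisons in a cluster and counts missing ones as maximally dissimilar.

## 6 Conclusion

We have determined, to leading order, how many preselected comparisons pairwise clustering needs on average for arbitrary bounded data. First, uniform random neighbors and the shift-invariant cost function of [1] form an asymptotically optimal combination. Second, they do so only if the number of neighbors is random, which saves a factor of three. The saving is an average over the draw of $U$, and it would be realized over a database of images.

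If the budget must be respected in every single run, our results only place the optimal constant between $1/6$ and $1/2$. Its value remains open. We have also not addressed adaptive comparisons, or the time that annealing needs to approach the minimum of (1).

## APPENDIX

We use two standard estimates.

*(B) Bernstein* [17, Chapter 2]. Let $X$ be a centered compound Poisson sum with variance at most $v$ and jumps of modulus at most $a$. Then $\mathbf P(|X|>\sqrt{2vt}+at)\le2\mathrm e^{-t}$. The expected maximum of $\mathrm e^{\Lambda}$ such variables is at most $\sqrt{2v\Lambda}+a\Lambda$.

*(H) Hoeffding* [18]. The mean of $n$ independent, identically distributed variables in $[0,1]$ falls short of its expectation by $v$ or more with probability at most $\mathrm e^{-nL(v)}$.

On a graph $\mathcal G_y$ we write $\mu_C=\mathbf EQ_C=m_y\rho_C^2$.

**PROOF OF THEOREM 1.** Throughout, $y\in[\lambda^{2J}x,x]$ and $x$ is large. Implied constants depend only on $\lambda$ and $J$, and $N$ is large in terms of all other parameters except $\mathbf D$.

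Put $\Lambda=N\ln K=\ln|\mathcal M|$ and $\delta=x^{-1/4}$. Call a cluster *large* if $K\rho_C\ge\delta$. For a pair $e$, define

$$\xi_e(\mathbf M)=\begin{cases}(D_e-\bar B_C)/\rho_C&\text{if $e$ lies inside a large cluster $C$ of $\mathbf M$,}\\0&\text{otherwise.}\end{cases}$$

For a uniformly distributed pair $e$ and every $\mathbf M$,

$$\mathbf E\xi_e=0,\qquad \mathbf E\xi_e^2\le K/4,\qquad|\xi_e|\le K/\delta. \tag{3}$$

Let

$$Z_y=\frac1{m_y}\sum_{e\in\mathcal G_y}\xi_e,\qquad \phi(y)=\mathbf E\min_{\mathbf M}(\Delta+Z_y).$$

Evaluation at a minimizer of $\mathcal H$ gives $\phi\le0$. Since $m_y=yK\Lambda$, (B) and (3) give

$$\mathbf E\max_{\mathbf M}(-Z_y)\le(2y)^{-1/2}+O(x^{-3/4}). \tag{4}$$

LEMMA 1. $\mathbf E\max_{\mathbf M}|\hat{\mathcal H}_y-\mathcal H-Z_y|=O(x^{-9/16})$.

*Proof.* Let $Y_C$ be the sum of $D_e-\bar B_C$ over the drawn pairs inside $C$. Then $Z_y=\sum_{C\text{ large}}\rho_CY_C/\mu_C$, and $B_C-\bar B_C=Y_C/Q_C$ if $Q_C>0$.

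Put $t_C=2|C|\ln(\mathrm e/\rho_C)$ and $\gamma_C=t_C/\mu_C$. Summing over all nonempty sets,

$$\sum_C\mathrm e^{-t_C}\le\sum_{P=1}^N\Big(\frac P{\mathrm eN}\Big)^P\longrightarrow0\qquad(N\to\infty).$$

By (B), outside an event of vanishing probability, all sets $C$ satisfy

$$|Y_C|,\ |Q_C-\mu_C|\ \le\ \mu_C(\sqrt{2\gamma_C}+\gamma_C).$$

If $\gamma_C\le1/16$, the right-hand side is at most $2\mu_C\sqrt{\gamma_C}\le\mu_C/2$. Hence

$$|B_C-\bar B_C|\le4\sqrt{\gamma_C},\qquad|B_C-\bar B_C-Y_C/\mu_C|\le8\gamma_C.$$

The first inequality holds trivially if $\gamma_C>1/16$. With $s=K\rho_C$,

$$\gamma_C=\frac{2\ln(\mathrm eK/s)}{ys\ln K}\le\frac8y\max(s^{-1},s^{-3/2}).$$

Large clusters therefore have $\gamma_C=O(x^{-5/8})$ and contribute $O(x^{-5/8})$ in total. Each of the at most $K$ other clusters contributes $O(s^{1/4}y^{-1/2}/K)$ with $s<\delta$. Their total is $O(x^{-9/16})$.

Finally, $\max|Z_y|\le K|\mathcal G_y|/(\delta m_y)$ is bounded in mean square uniformly in $N$. So the exceptional event contributes a term that vanishes as $N\to\infty$. □

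LEMMA 2. *If $y$ and $\lambda^2y$ both lie in $[\lambda^{2J}x,x]$, then*

$$\mathbf E\min_{\mathbf M}(\lambda\Delta+Z_y)=\lambda\,\phi(\lambda^2y)+O(x^{-7/12}).$$

*Proof.* Let $m=m_y$ and $m'=\lambda^2m$. For $t\in[m',m]$, let $\mathcal P_t$ be a Poisson sample of uniform pairs with mean size $t$, and put

$$X_t=(m't)^{-1/2}\sum_{e\in\mathcal P_t}\xi_e .$$

Then $X_{m'}$ is distributed as $Z_{\lambda^2y}$, and $X_m$ as $Z_y/\lambda$. With $\beta=\Lambda x^{7/12}$, the free energy

$$\mathcal F(g)=-\beta^{-1}\ln\sum_{\mathbf M}\mathrm e^{-\beta g(\mathbf M)}$$

differs from $\min g$ by at most $\Lambda/\beta=x^{-7/12}$. It suffices to bound the change of $\mathbf E\mathcal F(\Delta+X_t)$ between $t=m'$ and $t=m$.

Take a fresh uniform pair $e$. Put $\zeta=(m't)^{-1/2}\xi_e$ and $\psi(s)=\mathcal F(\Delta+X_t+s\zeta)$. Differentiating both the Poisson weights and the prefactor of $X_t$ gives

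$$\frac{d}{dt}\mathbf E\mathcal F(\Delta+X_t)=\mathbf E[\psi(1)-\psi(0)]-\frac1{2t}\mathbf E[\nabla\mathcal F(\Delta+X_t)\cdot X_t].$$

By the Mecke equation [19, Theorem 4.1], the last expectation equals $t\,\mathbf E\psi'(1)$. Also $\mathbf E\psi'(0)=0$ by (3). The derivative is therefore

$$\mathbf E\Big[\psi(1)-\psi(0)-\tfrac12\big(\psi'(0)+\psi'(1)\big)\Big].$$

This is the error of the trapezoidal rule for $\psi'$, so its modulus is at most $\frac1{12}\mathbf E\max_{[0,1]}|\psi'''|$.

Up to sign, $\psi'''(s)$ is $\beta^2$ times the third central moment of $\zeta$ under the Gibbs distribution of $\Delta+X_t+s\zeta$. We have $|\zeta|\le a:=K/(\delta m')=O(x^{-3/4}/\Lambda)$. The Gibbs weights at $s$ are at most $\mathrm e^{2\beta a}$ times those at $s=0$, and the latter are independent of $e$. By (3),

$$\mathbf E\max_{[0,1]}|\psi'''|\le2a\beta^2\mathrm e^{2\beta a}\frac{K}{4m'^2}.$$

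Here $\beta a=O(x^{-1/6})$. Integration over $t$ gives a total change of $O(a\beta^2K/m)=O(x^{-3/4+7/6-1})=O(x^{-7/12})$. □

Let $\hat{\mathbf M}$ minimize $\hat{\mathcal H}_y$, and put $R(y)=\mathbf E\Delta(\hat{\mathbf M})$. Lemmas 1 and 2 give, respectively,

$$R(y)+\mathbf EZ_y(\hat{\mathbf M})\le\phi(y)+O(x^{-9/16}), \tag{5}$$

$$\lambda R(y)+\mathbf EZ_y(\hat{\mathbf M})\ge\lambda\phi(\lambda^2y)-O(x^{-7/12}). \tag{6}$$

Put $y_j=\lambda^{2j}x$. For $j<J$, we subtract (6) from (5). For $j=J$, we combine (5) with (4). This yields

$$(1-\lambda)\lambda^jR(y_j)\le\lambda^j\phi(y_j)-\lambda^{j+1}\phi(y_{j+1})+O(x^{-9/16}),$$

$$\lambda^JR(y_J)\le\lambda^J\phi(y_J)+(2x)^{-1/2}+O(x^{-9/16}).$$

The left-hand sides add up to the expected excess of Algorithm 1. The right-hand sides telescope to $\phi(x)+(2x)^{-1/2}+O(x^{-9/16})$, and $\phi(x)\le0$. □

**PROOF OF THEOREM 2.** Regard a list $E$ as a simple graph by deleting loops and repetitions, which carry no information. Let $E[S]$ be the set of its edges inside $S$. For $\kappa>0$, let $S_\kappa$ maximize $|E[S]|-\kappa|S|$.

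The maximum is a piecewise linear function of $\kappa$, with slope $-|S_\kappa|$ away from its breakpoints. It decreases from the number of edges to zero. Hence the fraction $\alpha_E(y)=|S_{yK\ln K}|/N$ satisfies

$$\int_0^\infty\alpha_E(y)\,dy\le\frac{|E|}{NK\ln K}. \tag{7}$$

Fix $0<q<p<1$. Draw independent uniform labels $\sigma_i\in\{1,\dots,K\}$. Given the labels, let the $D_{ij}$, $i<j$, be independent Bernoulli variables, with mean $q$ if $\sigma_i=\sigma_j$ and mean $p$ otherwise. Put $I=\mathrm{kl}(q\|p)$.

LEMMA 3. *If $yI<1$, then for these data, every fixed list $E$ and every rule satisfy*

$$\mathbf E\Delta(\hat{\mathbf M})\ge(p-q)\big(1-\alpha_E(y)\big)-o(1).$$

*The error term tends to zero as $N\to\infty$ and then $K\to\infty$, uniformly in $E$ and in the rule.*

*Proof.* Implied constants now depend on $y,p,q$. Let $\kappa=yK\ln K$ and $S=S_\kappa$. Let $V$ be the complement of $S$, and let $E'$ be the set of edges not inside $S$.

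By the choice of $S$, every $A\subseteq V$ satisfies $|E[S\cup A]|-|E[S]|\le\kappa|A|$. By Hall's theorem, each edge of $E'$ can therefore be assigned to an endpoint in $V$, its *owner*, so that no site owns more than $\lceil\kappa\rceil$ edges.

*Step 1: The posterior.* We reveal the labels on $S$ to the rule. Call an edge *internal* for a labeling if its ends have the same label. The posterior weight of a labeling $\tau$ that agrees with $\sigma$ on $S$ is proportional to

$$W(\tau)=\prod_{e\in E'\text{ internal for }\tau}\ell_e,\qquad\ell_e=\Big(\frac qp\Big)^{D_e}\Big(\frac{1-q}{1-p}\Big)^{1-D_e}.$$

Let $\langle\cdot\rangle$ denote the uniform average over these $\tau$. Given the labels on $S$, $\langle W\rangle$ is the likelihood ratio of $(D_e)_{e\in E'}$ against independent Bernoulli($p$) data. Hence

$$\mathbf P(\langle W\rangle\le\mathrm e^{-N})\le\mathrm e^{-N}. \tag{8}$$

Define the overlap

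$$\omega(\tau)=\frac K{N^2}\sum_{k,l}n_{kl}^2,\qquad n_{kl}=\#\{i\in V:\sigma_i=k,\ \tau_i=l\}.$$

We show that $\mathbf E\omega(\tau)=o(1)$ when $\tau$ is drawn from the posterior. Always $\omega\le K$. Except with probability exponentially small in $N$, every class of $\sigma$ has at most $2N/K$ sites, and then $\omega\le2$. We assume this from now on.

Fix $\eta\in(0,1)$ and call $\tau$ *close* if $\omega(\tau)\ge\eta$. Call a cell $(k,l)$ *heavy* if $n_{kl}\ge\eta N/(2K)$. The other cells contribute at most $\eta/2$ to $\omega$. For close $\tau$, the heavy cells must therefore contain at least $\eta N/4$ sites. Each $k$ has at most $4/\eta$ heavy cells. A union bound over the heavy cells and the sites in them gives, for large $K$ and $N$,

$$\langle\mathbf 1_{\rm close}\rangle\le2^{K^2}2^N\Big(\frac4{\eta K}\Big)^{\eta N/4}\le K^{-\eta N/5}. \tag{9}$$

*Step 2: Traces.* Let $\Gamma\subseteq E'$ be the set of edges internal for $\sigma$. Put $\bar d=y\ln K$ and $\theta=N(\ln K)^{2/3}$. The number $d_i$ of edges of $\Gamma$ owned by $i$ is binomial, with at most $\lceil\kappa\rceil$ trials and success probability $1/K$. So $\mathbf E(d_i-\bar d)_+=O(\sqrt{\ln K})$. By Markov's inequality, with probability $1-o(1)$,

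$$\sum_{i\in V}(d_i-\bar d)_+\le\theta,\qquad\text{and hence}\qquad|\Gamma|=O(N\ln K). \tag{10}$$

Fix such a $\sigma$. The *trace* of $\tau$ is the set $F$ of edges of $\Gamma$ that are also internal for $\tau$. Contract $S$ to one vertex, if it is nonempty, and let $r\le N$ be the size of a spanning forest of $F$ in the contracted graph. Traces have three properties.

1) On the component of $F$ containing $S$ we have $\tau=\sigma$, and on every other component $\tau$ is constant. So $F$ contains every edge of $\Gamma$ whose ends it connects, and it is determined by its forest. The number of traces is thus at most $\sum_{r\le N}\binom{|\Gamma|}{r}=\exp O(N\ln\ln K)$.

2) Each forest edge determines one label in $V$ from an earlier label. So the fraction of labelings with trace $F$ is at most $K^{-r}$.

3) $|F|\le\bar dr+N\sqrt{\bar d}+\theta$. To see this, consider a component with $n$ sites of $V$. Its edges are owned by these sites, so there are at most $\bar dn+\sum(d_i-\bar d)_+$ of them. If the component contains $S$, it contributes $n$ to $r$. Otherwise it contributes $n-1$. In that case, either $n>\sqrt{\bar d}$ and $\bar dn\le\bar d(n-1)+n\sqrt{\bar d}$, or the component has at most $n^2\le n\sqrt{\bar d}$ edges. Summing over components and using (10) proves the claim.

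For $e\in\Gamma$, the variables $\ln\ell_e$ are independent and bounded, with mean $I$. By Hoeffding's inequality and (10), their sum over a given trace exceeds $I|F|+\theta$ with probability at most $\exp(-c'N(\ln K)^{1/3})$ for some $c'>0$. By 1) and 3), with probability $1-o(1)$ all traces satisfy

$$\prod_{e\in F}\ell_e\le K^{yIr}\,\mathrm e^{O(\theta)}.$$

Condition on data on $\Gamma$ with this property. The remaining $\ell_e$ are independent with mean one. By 1), 2), and (9), the conditional expectation of $\langle W\mathbf 1_{\rm close}\rangle$ is at most

$$\mathrm e^{O(\theta)}\max_{r\ge0}K^{yIr}\min\big(K^{-r},K^{-\eta N/5}\big)=\mathrm e^{O(\theta)}K^{-(1-yI)\eta N/5}.$$

For large $K$, this is below $\mathrm e^{-3N}$. By Markov's inequality and (8), with probability $1-o(1)$ the close labelings have posterior probability at most $\mathrm e^{-N}$. Since $\eta$ was arbitrary, $\mathbf E\omega=o(1)$.

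*Step 3: From overlap to cost.* Let $\Pi$ be the orthogonal projection onto the vectors that are constant on the clusters of $\hat{\mathbf M}$. It has rank at most $K$, and $\mathcal H(\hat{\mathbf M})=\mathrm{tr}(\Pi\mathbf D)/N$.

Let $\Sigma_{ij}=\mathbf 1[\sigma_i=\sigma_j]$ and write $\mathbf D=p\mathbf 1\mathbf 1^{\top}-(p-q)\Sigma+\Xi$. Given $\sigma$, the symmetric matrix $\Xi$ has a bounded diagonal and independent, centered, bounded entries above it. So its operator norm has expectation $O(\sqrt N)$. Comparing $\hat{\mathbf M}$ with the partition $\sigma$ gives

$$\Delta(\hat{\mathbf M})\ge(p-q)\Big(1-\frac{\mathrm{tr}(\Pi\Sigma)}N\Big)-\frac{2K\|\Xi\|}N. \tag{11}$$

Let $\Sigma^V$ agree with $\Sigma$ on $V\times V$ and vanish elsewhere. The trace $\mathrm{tr}(\Pi\Sigma)$ is the sum of $\|\Pi\chi\|^2$ over the indicator vectors $\chi$ of the classes of $\sigma$. Splitting each $\chi$ into its parts on $S$ and $V$ gives

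$$\sqrt{\mathrm{tr}(\Pi\Sigma)}\le\sqrt{|S|}+\sqrt{\mathrm{tr}(\Pi\Sigma^V)}.$$

Given the observations $\mathcal Y$, the labelings $\sigma$ and $\tau$ are independent posterior samples, and they are independent of $\Pi$. Since $\|\Pi\|_{\rm F}\le\sqrt K$, the Cauchy–Schwarz inequality gives

$$\mathbf E\,\mathrm{tr}(\Pi\Sigma^V)\le\sqrt K\,\Big(\mathbf E\big\|\mathbf E[\Sigma^V\mid\mathcal Y]\big\|_{\rm F}^2\Big)^{1/2}=N(\mathbf E\omega)^{1/2}.$$

Thus $\mathbf E\,\mathrm{tr}(\Pi\Sigma)/N\le\alpha_E(y)+o(1)$, and (11) proves the lemma. □

For the given scheme, put $\bar\alpha(y)=\liminf_K\liminf_N\mathbf E\alpha_E(y)$. For every $0<v<u(y)$, there are $0<q<p<1$ with $p-q=v$ and $yI<1$. The worst case is at least as bad as the average over the random data. So Lemma 3 gives

$$\text{risk}\ \ge\ u(y)\big(1-\bar\alpha(y)\big)\qquad\text{for all }y>0. \tag{12}$$

Hence $\bar\alpha(y)\ge(1-\varepsilon/u(y))_+$. By (7) and Fatou's lemma, $\int_0^\infty\bar\alpha(y)\,dy\le x$. □

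**PROOF OF COROLLARY 1.** Substitute $y=s/(2\varepsilon^2)$ in Theorem 2. As $\varepsilon\to0$, we have $\varepsilon/u(y)\to\sqrt s$ for each $s>0$. By Fatou's lemma, the rate is at least

$$\frac{1-o(1)}{2\varepsilon^2}\int_0^1(1-\sqrt s)\,ds=\frac{1-o(1)}{6\varepsilon^2}.$$

Conversely, fix $\eta>0$ and use (2) to choose $\lambda$ and $J$ with $\mathbf EU^2\le(1+\eta)/3$. Take $x=(1+\eta)/(2\varepsilon^2)$. For small $\varepsilon$, Theorem 1 gives risk at most $\varepsilon$, at rate at most $(1+\eta)^2/(6\varepsilon^2)$. □

**PROOF OF THEOREM 3.** *Lower bound.* Let $y>x$ and $\kappa=yK\ln K$. Comparison with the empty set shows that $S_\kappa$ spans at least $\kappa|S_\kappa|$ edges.

A fixed set with $\rho N\ge\eta N$ sites spans a Poisson number of pairs, with mean at most $m_x\rho$. This number reaches $\kappa\rho N=(y/x)m_x\rho$ with probability at most $\mathrm e^{-c''\eta m_x}$, where $c''>0$ depends only on $y/x$. For large $K$, a union bound over all $2^N$ sets succeeds. Thus $\bar\alpha(y)=0$. Now apply (12) and let $y\downarrow x$.

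*Upper bound.* Let $n_C=\lceil\mu_C\rceil$. Let $\tilde B_C$ be the average of the first $n_C$ dissimilarities drawn inside $C$, with missing values replaced by $1$. The rule minimizes $\tilde{\mathcal H}=\sum_C\rho_C\tilde B_C$.

Extend the draws to an infinite sequence. This shows that $\tilde B_C$ is at least the mean of $n_C$ independent samples from $C$. By (H),

$$\mathbf P(\tilde B_C\le\bar B_C-v)\le\mathrm e^{-\mu_CL(v)}.$$

For $P\ge N/(K\ln K)$, there are at most $(\mathrm eK\ln K)^P$ sets of size $P$. Put $c_K=\ln(\mathrm e^2K\ln K)/\ln K$. With probability tending to one as $N\to\infty$, all these sets satisfy

$$\bar B_C-\tilde B_C\le L^{-1}\Big(\frac{c_K}{xK\rho_C}\Big).$$

Smaller clusters have total weight at most $1/\ln K$. Since $L^{-1}$ is concave and increasing, Jensen's inequality gives

$$\max_{\mathbf M}(\mathcal H-\tilde{\mathcal H})\le L^{-1}(c_K/x)+1/\ln K .$$

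For a fixed set, $\mathbf E\tilde B_C\le\bar B_C+(1+\sqrt{\mu_C})/n_C$, and $\rho_C=\sqrt{\mu_C/m_x}$. At a fixed minimizer of $\mathcal H$, therefore, $\mathbf E\tilde{\mathcal H}\le\mathcal H+2K/\sqrt{m_x}$. Adding the two estimates and using $c_K\to1$ bounds the risk by $u(x)$. □

**PROOF OF PROPOSITION 1.** *Let $x<1$.* Fix a small $\eta>0$ and a partition $\sigma$ into $K$ classes that are as equal as possible. Set $D_{ij}=\eta$ for distinct sites of one class. Between classes, draw independent Bernoulli($1-\eta$) values. Let $K$ be large. The following statements hold with probability tending to one as $N\to\infty$.

Achlioptas and Naor [20] proved that $G(N,d/N)$ is $K$-colorable with probability tending to one if $d<2(K-1)\ln(K-1)$. So the simple graph underlying $\mathcal G_x$ is $K$-colorable. It also has order $N$ components that consist of a single edge with dissimilarity $0$. Move one such component into each color class. The resulting partition has $\hat{\mathcal H}_x=0$. Consequently, no cluster of any minimizer contains a drawn pair of distinct sites from the same class of $\sigma$.

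On the other hand, every subset of a class with at least $\eta N/K$ sites contains such a pair. Indeed, the probability of an exception is at most

$$K\,2^{N/K+1}\exp\big(-(1-o(1))\,x\eta^2(N/K)\ln K\big)\longrightarrow0 .$$

So each cluster of a minimizer meets each class in fewer than $\eta N/K$ sites, and $\mathrm{tr}(\Pi\Sigma)\le\eta N$. Inequality (11) holds for these data with $q=\eta$ and $p=1-\eta$. It bounds the risk from below by $(1-2\eta)(1-\eta)$. Now let $\eta\to0$.

*Let $x>1$.* Choose $s,v\in(0,1)$ with $xs(1-\mathrm e^{-L(v)})>1$. Conditioning on $Q_C$ and using (H) gives

$$\mathbf P(B_C\le\bar B_C-v)\le\exp\big(-\mu_C(1-\mathrm e^{-L(v)})\big).$$

If $K\rho_C\ge s$, then $\mu_C\ge xs|C|\ln K$, and there are at most $(\mathrm eK/s)^{|C|}$ sets of this size. For large $K$, a union bound shows that, with probability tending to one, none of these sets is underestimated by $v$ or more.

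The other clusters have total weight at most $s$. Hence $\max(\mathcal H-\hat{\mathcal H}_x)\le s+(1-s)v$. At a fixed minimizer of $\mathcal H$,

$$\mathbf E\hat{\mathcal H}_x\le\mathcal H+\sum_C\rho_C\mathrm e^{-\mu_C}\le\mathcal H+K/\sqrt{m_x}.$$

The risk is therefore at most $s+(1-s)v<1$. □
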